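\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{\Large\textbf{Note on Near-Optimal Parsing with Bounded Greedy Lookahead for Variable-Cost Text Compression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crochemore, Langiu and Mignosi proved that the greedy parsing is optimal for every suffix-closed dynamic dictionary, sliding-window LZ77 included, provided that all phrases have the same cost. With variable-length codes the greedy parsing can lose an unbounded factor.

We allow any costs, independent of the parsing, under which a suffix of a phrase costs no more than the phrase. We then ask how well a parser can do if it sees only $k$ greedy phrases ahead. For $k\ge2$ we give a deterministic parser that is within a factor $1+1/\lfloor k/2\rfloor$ of the optimum, and is optimal under uniform cost. For randomized parsers we prove that the best possible factor is $1+\frac1{2k}+O(k^{-3/2})$. No randomized parser beats $1+\frac1{2k+1}$ and no deterministic one beats $1+\frac1{k+1}$, already for LZ77 with a large window $w$, an alphabet of $O(\log w)$ symbols and one Elias code for offsets and lengths. With such a code the lookahead of the greedy parser is enough for a factor $2$, whereas we show that the greedy parser itself has worst-case factor $(1+o(1))\log w/\log\log\log w$ on any fixed non-unary alphabet.
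\end{abstract}

\section*{Introduction}

A compressor of the LZ77 family \cite{lz77} cuts the text into phrases and replaces them with pointers into a sliding window. The greedy parser always takes the longest available phrase. It has two virtues: it decides after reading only one phrase ahead, and it minimizes the number of phrases. When pointers are written with variable-length codes, the number of phrases no longer determines the size of the output. This note asks how much of the second virtue can then be kept together with the first. We start by recalling the earlier results in order of time.

In '74, Schuegraf and Heaps \cite{sh} expressed optimal parsing as a shortest path problem. In '82, Storer and Szymanski \cite{ss} showed that the greedy parsing is optimal for unbounded LZ77 under uniform cost.

In '89, Katajainen and Raita \cite{kr89} approximated the shortest path inside a buffer, for a static dictionary and hence for phrases of bounded length. The quality of their parsing depends on the size of the buffer. This is the closest earlier work on our question that we know. Worst-case ratios of on-line heuristics for static dictionaries were later studied in \cite{kr92,bgpw}.

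In '96, Cohn and Khazan \cite{ck} proved greedy optimality for static suffix-closed dictionaries. In '99, Matias and Sahinalp \cite{ms} showed that one more step of lookahead gives an optimal parsing for prefix-closed dynamic dictionaries. Both results assume uniform cost.

In '09, Ferragina, Nitto and Venturini \cite{fnv} computed bit-optimal LZ77 parsings, and showed that the greedy one can be worse by a factor $\Omega(\log n/\log\log n)$ on a text of length $n$. Their parser, like the one in \cite{cglmr}, finds a shortest path through the whole text.

In '12, Crochemore, Langiu and Mignosi \cite{clm} defined suffix-closed \emph{dynamic} dictionaries and proved that the greedy parsing is optimal for them under uniform cost. This covers the sliding window, and it is the theorem that we extend. Another uniform-cost result of this kind, for ordered parsings, is in \cite{nop}.

In '18, Kosolobov \cite{kos} determined the order of the worst-case loss of the greedy parsing for LZ77 with logarithmic codes and unbounded window. It is $\Theta(\log n/\log\log\log n)$ on a fixed alphabet and $\Theta(\log n)$ in general.

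In '26, Wu \cite{wu1} studied windows that depend on the match length, for which suffix closure fails. His codecs \cite{wu2}, like other practical ones, compute approximate shortest paths over segments of the input.

\medskip

Our aim is to replace uniform cost in the theorem of \cite{clm} by the sole condition that a suffix of a phrase costs no more than the phrase. We measure lookahead in greedy phrases. In this unit the loss can be bounded independently of the text, the window, the phrase lengths and the range of the costs. For randomized parsers the best ratio is $1+\frac1{2k}+O(k^{-3/2})$. For deterministic parsers it is $1+\Theta(1/k)$, and we locate the constant only between $1$ and $2$.

Section~\ref{sec:dict} gives the definitions. Section~\ref{sec:upper} presents the parsers, and recovers the theorem of \cite{clm} as a special case. Section~\ref{sec:lower} proves the lower bounds on actual LZ77 texts. For comparison, Section~\ref{sec:greedy} finds the loss of the plain greedy parser for a sliding window and a fixed alphabet, including its leading constant.

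\section{Suffix-Closed Dictionaries with Costs}\label{sec:dict}

Let $T=T[0..n)$ be a text and let $D_i$ be the dictionary after $i$ symbols. For $i<j$, the interval $[i,j)$ is a \emph{phrase} if $T[i..j)\in D_i$. A phrase has a finite cost $c(i,j)>0$, and we put $c(i,j)=\infty$ for the other intervals. Dictionaries and costs may depend on the text but not on the parsing. In particular, codes fitted to the chosen parsing are outside the model.

A \emph{parsing} of an interval is a partition of it into phrases. Their endpoints are its \emph{boundaries}, and its cost is the sum of their costs. We assume that $[0,n)$ has a parsing, and $\OPT$ denotes the least cost of one. Logarithms are in base $2$.

\begin{definition}
A dictionary with costs is \emph{suffix-closed} if $c(i',j)\le c(i,j)$ whenever $i\le i'<j$. It is \emph{factor-closed} if $c(i',j')\le c(i,j)$ whenever $i\le i'<j'\le j$.
\end{definition}

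A dictionary that is suffix-closed in the sense of \cite{clm}, with all phrases of cost $1$, is suffix-closed in this sense.

By \emph{LZ77 with window $w$} we mean the following scheme, in the form of \cite{ss}. Any single symbol can be written as a \emph{literal}. An interval of length $\ell\ge1$ whose content also occurs $d\le w$ positions earlier can be written as a \emph{copy} with \emph{offset} $d$, for $\varphi(d)+\psi(\ell)$ bits. The cost of a phrase is that of its cheapest representation. One may require $\ell\le d$, as in \cite{clm}, or allow overlaps. All our results hold under both conventions.

We say that the codes are \emph{logarithmic} if $\varphi,\psi\ge1$, the function $\psi$ is non-decreasing,
\[
\varphi(d)\sim\alpha\log d,\qquad \psi(\ell)\sim\beta\log\ell
\]
for constants $\alpha,\beta>0$, and a literal over $\sigma\ge2$ symbols costs between $1$ and $O(\log\sigma)$ bits. The $\gamma$ and $\delta$ codes of Elias \cite{elias} are examples.

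\begin{proposition}\label{pro:lz}
If $\psi$ is non-decreasing, LZ77 with any window is factor-closed.
\end{proposition}

\begin{proof}
A part of a copy is a copy with the same offset and no greater length. A literal has no proper non-empty part.
\end{proof}

From now on all dictionaries are suffix-closed. Some phrase starts at each $i<n$, namely a suffix of the phrase that covers $i$ in any parsing. Let $g(i)$ be the end of the longest one, and let $g(n)=n$. The greedy parsing has boundaries $x_0=0$ and $x_i=g(x_{i-1})$. If it has $z$ phrases, then $x_i=n$ for $i\ge z$. For $1\le i\le z$ put
\[
I_i=\{x_{i-1}+1,\dots,x_i\}.
\]
The next fact underlies the classical proofs of greedy optimality; compare \cite[Lemma 4]{kos}.

\begin{proposition}\label{pro:inter}
The function $g$ is non-decreasing. If $y>x_{i-1}$, every parsing of $[0,y)$ has a boundary in $I_i$.
\end{proposition}

\begin{proof}
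Let $p<p'$. If $p'<g(p)$ then $[p',g(p))$ is a phrase, and otherwise $g(p')\ge p'\ge g(p)$. So $g(p')\ge g(p)$. The parsing has a phrase $[a,b)$ with $a\le x_{i-1}<b$, and $b\le g(a)\le g(x_{i-1})=x_i$.
\end{proof}

\begin{definition}
A parser has \emph{lookahead $k$} if it outputs phrases from left to right, and its choice at position $p$ depends only on $p$, on the symbols at positions up to $g^k(p)$ inclusive, on the costs $c(i,j)$ with $j\le g^k(p)$, and on its random choices, if any. Here $g^k$ is the $k$-th iterate of $g$, and position $n$ holds an end marker. The parser has \emph{ratio} $\rho$ if on every input its expected cost is at most $\rho\cdot\OPT$.
\end{definition}

The greedy parser has lookahead $1$. For LZ77 the costs are determined by the symbols, so lookahead $k$ just means reading $k$ longest matches and one more symbol.

One extra phrase of lookahead reduces the general case to the factor-closed one.

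\begin{proposition}\label{pro:red}
Let $c$ be suffix-closed and let $\bar c(i,j)=\min_{j'\ge j}c(i,j')$. Then $\bar c$ is factor-closed, it has the same function $g$, and its optimum is at most that of $c$. A parser with lookahead $k$ for $\bar c$ yields a parser with lookahead $k+1$ for $c$ whose cost is no greater.
\end{proposition}

\begin{proof}
Let $\bar c(i,j)=c(i,j^*)$ with $j^*\ge j$. For $i\le i'<j'\le j$ we have $\bar c(i',j')\le c(i',j^*)\le\bar c(i,j)$. Longest phrases are unchanged, and $\bar c\le c$.

To choose a phrase at $p$, simulate the given parser until it outputs a phrase $[i,j)$ with $i\le p<j$. Then output $[p,j^*)$, which costs at most $\bar c(i,j)$. Since $j^*\ge j$, no simulated phrase is used twice. The simulation only needs phrases of $c$ that start before $g^k(p)$, and they end by $g^{k+1}(p)$.
\end{proof}

\section{Parsing with Bounded Lookahead}\label{sec:upper}

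In this section the dictionary is factor-closed. Let $C(a,b)$ be the least cost of a parsing of $[a,b)$, with $C(a,a)=0$, and let $F(b)=C(0,b)$. Concatenating parsings gives the triangle inequality for $C$. Truncating them gives
\begin{equation}\label{eq:mono}
C(a',b')\le C(a,b)\qquad(a\le a'\le b'\le b).
\end{equation}
In particular $F$ is non-decreasing. If $a\le b$ are boundaries of an optimal parsing of a prefix, then $C(a,b)=F(b)-F(a)$. For $a\le y$ define the \emph{detour}
\[
\delta(a,y)=F(a)+C(a,y)-F(y),
\]
which is the extra cost of reaching $y$ through $a$.

Both of our parsers select \emph{cuts} $0=a_0<a_1<\dots<a_r=n$ and parse each interval $[a_t,a_{t+1})$ optimally, by a shortest path computation. The total cost telescopes to
\begin{equation}\label{eq:tel}
\sum_{t=0}^{r-1}C(a_t,a_{t+1})=\OPT+\sum_{t=1}^{r-1}\delta(a_t,a_{t+1}).
\end{equation}
The difficulty is that $a_t$ must be selected before the text around $a_{t+1}$ is known.

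Spreading the damage of the cuts by averaging is the shifting technique of Hochbaum and Maass \cite{hm}. A related averaging is used for on-line control with lookahead in \cite{llwa}, and blocks of phrases are re-parsed under uniform cost in \cite{fggk}.

Put $\Delta_i=F(x_i)-F(x_{i-1}+1)$ for $1\le i\le z$, put $\Delta_i=0$ for $i>z$, and let $V=\sum_i\Delta_i$. Clearly $0\le V\le\OPT$.

\begin{theorem}\label{the:det}
For every $k\ge1$ there is a deterministic parser with lookahead $k$ whose cost on any factor-closed dictionary is at most
\[
\OPT+\frac{V}{\lceil k/2\rceil}\le\Bigl(1+\frac1{\lceil k/2\rceil}\Bigr)\OPT .
\]
It never costs more than the greedy parsing. Under uniform cost $V=0$.
\end{theorem}

\begin{proof}
Let $h=\lceil k/2\rceil$ and split the positive integers into consecutive groups of $h$. In each group select the first index $j$ that minimizes $\Delta_j$, and cut at $x_j$. Stop when $n$ is reached. If $j$ is selected, the next group ends at an index at most $j+2h-1\le j+k$. So the next cut, and an optimal parsing up to it, can be computed at $x_j$. The first cut is likewise computed at $0$.

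Let $y>x_j$. By Proposition~\ref{pro:inter}, an optimal parsing of $[0,y)$ has a boundary $a\in I_j$. By \eqref{eq:mono},
\[
C(x_j,y)\le C(a,y)=F(y)-F(a)\le F(y)-F(x_{j-1}+1).
\]
Hence $\delta(x_j,y)\le\Delta_j$. A selected $\Delta_j$ is at most the average over its group, so \eqref{eq:tel} gives the bound. All cuts are greedy boundaries, so the greedy parsing costs at least as much.

Finally, let all phrases cost $1$ and let $y\in I_i$. A parsing of $[0,y)$ has a boundary in each of $I_1,\dots,I_i$, so $i\le F(y)\le F(x_i)\le i$. Thus $\Delta_i=0$.
\end{proof}

For $k=1$ and uniform cost this parser is the greedy one. Applying the theorem to $\bar c$ therefore gives the theorem of \cite{clm}. For $k=1$ and general factor-closed costs, it says that parsing each greedy phrase optimally on its own loses a factor of at most $2$.

Cutting at every $k$-th greedy boundary, with a random shift, gives ratio $1+1/k$ by the same argument. To halve the loss we must also cut inside greedy phrases, with a distribution that depends on the costs. We obtain it from a zero-sum game. The value of the game is bounded by maximizing a quadratic form over a simplex, as in the argument of Motzkin and Straus \cite{mst}.

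\begin{proposition}\label{pro:game}
Let $i,m\ge1$ and $i+m\le z$. There is a probability distribution $\mu_i$ on $I_i$, determined by the costs of the phrases within $[0,x_{i+m})$, such that for every $y>x_{i+m-1}$
\[
\E_{a\sim\mu_i}\,\delta(a,y)\le\frac{F(x_{i+m})-F(x_{i-1})}{2m}.
\]
\end{proposition}

\begin{proof}
Let $Y=I_{i+m}$. If $y>x_{i+m-1}$, an optimal parsing of $[0,y)$ has a boundary $y'\in Y$. Then $F(y)=F(y')+C(y',y)$, and the triangle inequality gives $\delta(a,y)\le\delta(a,y')$. So it suffices to consider $y\in Y$.

For each $y\in Y$ fix an optimal parsing $P_y$ of $[0,y)$. For $0\le t\le m$ fix a boundary $b_t(y)\in I_{i+t}$ of $P_y$. For $y,y'\in Y$ put
\[
s(y,y')=\delta(b_0(y),y'),\qquad A(y,y')=s(y,y')+s(y',y).
\]

\emph{Changing parsing.} Let $u\ge b_0(y)$ be a boundary of $P_y$, and let $u'\le u$ be a boundary of $P_{y'}$. We claim that
\begin{equation}\label{eq:splice}
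s(y,y')\le F(u)-F(u').
\end{equation}
Write $a=b_0(y)$, so that $F(a)+C(a,u)=F(u)$. If $u\le y'$, then
\[
C(a,y')\le C(a,u)+C(u,y')\le C(a,u)+C(u',y').
\]
If $u>y'$, the outer inequality still holds, because $C(a,y')\le C(a,u)$. Since $C(u',y')=F(y')-F(u')$, the claim follows.

\emph{The quadratic form.} Let $\Lambda$ be the maximum of
\[
\sum_{y,y'\in Y}\nu(y)\nu(y')A(y,y')
\]
over all probability distributions $\nu$ on $Y$, and let $\nu$ attain it. Mass can be moved in both directions between two points of the support of $\nu$, so the partial derivatives of the form are equal on the support. As $A$ is symmetric, $\sum_y\nu(y)A(v,y)$ has the same value for all $v$ in the support. The $\nu$-average of these values is $\Lambda$. Hence
\begin{equation}\label{eq:kkt}
\sum_y\nu(y)A(v,y)=\Lambda\qquad\text{for every $v$ in the support of $\nu$.}
\end{equation}

Fix $0\le t<m$ and choose $v$ in the support with $b_t(v)$ largest. Every $y$ in the support satisfies $b_t(y)\le b_t(v)<b_{t+1}(y)$. By \eqref{eq:splice},
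\[
s(v,y)\le F(b_t(v))-F(b_t(y)),\qquad
s(y,v)\le F(b_{t+1}(y))-F(b_t(v)).
\]
Add these inequalities and use \eqref{eq:kkt}. This gives
\[
\Lambda\le\sum_y\nu(y)\bigl(F(b_{t+1}(y))-F(b_t(y))\bigr),
\]
where $v$ no longer appears. Summing over $t$, we get $m\Lambda\le F(x_{i+m})-F(x_{i-1})$.

\emph{The game.} One player chooses $a\in I_i$, the other chooses $y'\in Y$, and the first pays $\delta(a,y')$. Let $\nu'$ be any mixed strategy of the second player. The first can draw an independent $y$ from $\nu'$ and play $b_0(y)$. The expected payment is
\[
\sum_{y,y'}\nu'(y)\nu'(y')s(y,y')=\frac12\sum_{y,y'}\nu'(y)\nu'(y')A(y,y')\le\frac\Lambda2 .
\]
By the minimax theorem, the first player has a mixed strategy $\mu_i$ that pays at most $\Lambda/2$ against every $y'$. It can be found by linear programming from the payoff matrix, which involves only phrases within $[0,x_{i+m})$.
\end{proof}

\begin{theorem}\label{the:rand}
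Let $m\ge1$ and $k\ge2m+1$. There is a randomized parser with lookahead $k$ whose ratio on factor-closed dictionaries is at most
\[
1+\frac{m+1}{2m\,(k-m-1)}.
\]
For $k\ge5$ and $m=\lfloor\sqrt k\rfloor$ this is $1+\frac1{2k}+O(k^{-3/2})$.
\end{theorem}

\begin{proof}
Let $h=k-m-1$, so $h\ge m$. Draw $i_0$ uniformly from $\{1,\dots,h\}$. For $i=i_0,i_0+h,i_0+2h,\dots$, as long as $i+m\le z$, draw a cut from $\mu_i$, independently of the earlier cuts. At the first $i$ with $i+m>z$, take $n$ as the last cut.

When the parser handles the index $i$, it stands either at $p=0$ with $i\le h$, or at some $p\in I_{i-h}$. In the first case $g^k(p)=x_k\ge x_{i+m}$. In the second, $g^k(p)\ge g^k(x_{i-h-1})=x_{i+m}$. So it can tell whether $i+m\le z$. If so, it can compute $\mu_i$, and if not, it sees the whole text. Thus the lookahead is $k$.

Condition on $i_0$. The cut that follows the one drawn from $\mu_i$ is independent of it. That next cut lies in $I_{i+h}$ or equals $n$, so it exceeds $x_{i+m-1}$. Proposition~\ref{pro:game} therefore bounds the expectation of each detour in \eqref{eq:tel}. Every index $i\le z-m$ is used with probability $1/h$, so the expected cost is at most
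\[
\OPT+\frac1h\sum_{i=1}^{z-m}\frac{F(x_{i+m})-F(x_{i-1})}{2m}
\le\OPT+\frac{m+1}{2mh}\,\OPT .
\]
The last step holds because each increment $F(x_j)-F(x_{j-1})$ is counted at most $m+1$ times.
\end{proof}

\section{Lookahead Lower Bounds for LZ77}\label{sec:lower}

We now show that the constant $\frac12$ cannot be improved, even for LZ77. The parser will have to pay for a head start before it learns how long a head start it needs, much as in on-line bidding \cite{ckny}. The sliding window lets us repeat this situation indefinitely.

\begin{theorem}\label{the:lower}
Fix $k\ge1$, $\varepsilon>0$ and logarithmic codes. For every sufficiently large $w$ there is an alphabet of $O(\log w)$ symbols on which the following holds for LZ77 with window $w$. Every randomized parser with lookahead $k$ has, on some arbitrarily long texts, expected cost at least
\[
\Bigl(1+\frac1{2k+1}-\varepsilon\Bigr)\OPT .
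\]
For deterministic parsers the same holds with the factor $1+\frac1{k+1}-\varepsilon$.
\end{theorem}

\begin{proof}
Fix large integers $Q$ and $M$. The terms $o(1)$ refer to $w\to\infty$ with $k,Q,M$ fixed. Put
\[
U=\alpha\log w,\qquad B=\lceil U\rceil,\qquad L=QB,\qquad w_j=\lceil w^{j/Q}/4\rceil .
\]

\emph{The texts.} Take words $S_1,\dots,S_M$ of length $(k+1)L$, in which no symbol is used twice, either within a word or across words. Take further symbols $0,\#_0,\dots,\#_M$. For $1\le j<Q$, the \emph{table} $E_j$ lists the prefixes of length $jB$ of $S_1,\dots,S_M$, each followed by $0$. The table $E_Q$ lists all their factors of length $L$, each followed by $0$. The tables have length $O(\log^2w)$. Let
\[
H=E_Q\,0^{w_Q}\,E_{Q-1}\,0^{w_{Q-1}}\cdots E_1\,0^{w_1},
\]
so that $w/4<|H|=(1/4+o(1))w$. The text is a concatenation of $N$ words of the form
\[
H^4\;\#_0\;S_1[0..kL+u_1B)\;\#_1\cdots S_M[0..kL+u_MB)\;\#_M .
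\]
Each displayed prefix of an $S_r$ is a \emph{round}. Each of the $NM$ rounds has its own parameter $u\in\{1,\dots,Q\}$.

Since $|H^4|>w$, a symbol $\#_r$ has no earlier occurrence in its window. So both ends of a round are boundaries of every parsing. For the same reason, the symbols of a round occur earlier in the window only in tables. Thus the phrases inside a round are exactly its intervals of length at most $L$. We count positions from the start of the round.

\emph{A good parsing.} Copy the first $uB$ symbols of a round from the latest $E_u$, at offset $(1+o(1))w_u$. Copy the rest in $k$ phrases from the latest $E_Q$. Lengths take $O(\log L)=o(U)$ bits, so the round costs at most $(k+u/Q+o(1))U$. Every $H$ but the first is one copy of the preceding $H$, without overlap, and costs $O(U)$. A symbol $\#_r$ costs $o(U)$. Hence
\begin{equation}\label{eq:opt}
\OPT\le U\sum_{\text{rounds}}\Bigl(k+\frac uQ+O\Bigl(\frac1M\Bigr)+o(1)\Bigr)+c_0,
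\end{equation}
where $c_0$ pays for the first $H$ and does not depend on $N$.

\emph{Prices.} Give a phrase $[p,p')$ of a round the \emph{price} $1/B$ if its length is $1$, and $\min(1,p'/L)$ otherwise. Its cost is at least $(1-o(1))U$ times its price. Indeed, every phrase costs at least $1\ge U/B$. A copy from a table $E_j$ has offset at least $w_j$, so it costs at least $(1-o(1))Uj/Q$, and for $j<Q$ it satisfies $p'/L\le j/Q$.

Call a phrase \emph{early} if $p'\le L$ and \emph{late} otherwise. Late phrases that cover at least $(j-1)L+B$ symbols have total price at least $j$. This is clear if $j$ of them have length greater than $1$. If only $i<j$ do, the price is at least $i+((j-1-i)L+B)/B\ge j$.

\emph{One round.} Fix a deterministic parser and the text before a round. Let $0=p_0<\dots<p_s\le L$ be the boundaries not exceeding $L$ that it produces when $u=Q$. Call the intervals $[p_t,p_{t+1})$, $t<s$, the \emph{reference phrases}. At a position $p<uB$ we have $g^k(p)=p+kL<kL+uB$. So the parser does not see the end of the round, and acts as it does for $u=Q$. In particular the $p_t$ do not depend on the later text. We obtain two facts.
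\begin{enumerate}
\item[(i)] A reference phrase starting at $p$ is used whenever $p<uB$.
\item[(ii)] The late phrases have total price at least $k$, since they cover at least $(k-1)L+B$ symbols. If $p_s\le(u-1)B$, they start at $p_s$ and cover at least $kL+B$ symbols, so their price is at least $k+1$.
\end{enumerate}

\emph{Randomized parsers.} Choose the parameters independently and uniformly. For $p<L$, the event $p<uB$ has probability at least $\max(1-p/L,\,1/Q)$. By (i), a reference phrase $[p,p')$ contributes at least $(p'-p)/L$ to the expected price. For length $1$ this holds because $1/(QB)=1/L$. For greater lengths it holds because $(1-p/L)\,p'/L\ge(p'-p)/L$. The event $p_s\le(u-1)B$ has probability at least $1-p_s/L-1/Q$. So the expected price of a round is at least
\[
\frac{p_s}L+k+\Bigl(1-\frac{p_s}L-\frac1Q\Bigr)=k+1-\frac1Q .
\]
This holds for every outcome of the random choices of a randomized parser, and hence on average over them. On the other hand $\E[u/Q]=\frac12+\frac1{2Q}$ in \eqref{eq:opt}. Take $Q$ and $M$ large, then $w$, and then $N$. The quotient of the expected cost by $\E[\OPT]$ is then at least $\frac{k+1}{k+1/2}-\varepsilon$. As in Yao's principle \cite{yao}, some text attains this quotient.

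\emph{Deterministic parsers.} We find in each round, in order, a value of $u$ for which the price is at least $(k+u/Q)+1-4/Q$. Note that every reference phrase has price at least its length divided by $L$.
\begin{itemize}
\item If $p_s\le L-B$, take $u=\lceil p_s/B\rceil+1$. The price is at least $p_s/L+k+1$, and $u/Q\le p_s/L+2/Q$.
\item If some reference phrase $[p,p')$ of length greater than $1$ has $p'>L-3B$, take $u=\lfloor p/B\rfloor+1$. The price is at least $p/L+(1-3/Q)+k$, and $u/Q\le p/L+1/Q$.
\item If neither case applies, at least $2B$ reference phrases have length $1$. Take $u=Q$. The price is at least $k+2$.
\end{itemize}
Since $k+u/Q\le k+1$, comparison with \eqref{eq:opt} gives the factor $1+\frac1{k+1}-\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\rho_k^{\mathrm{det}}$ and $\rho_k^{\mathrm{rand}}$ be the infima of the ratios of deterministic and of randomized parsers with lookahead $k\ge2$ on all suffix-closed dictionaries with costs. Then
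\[
1+\frac1{k+1}\le\rho_k^{\mathrm{det}}\le1+\frac1{\lfloor k/2\rfloor},
\qquad
\rho_k^{\mathrm{rand}}=1+\frac1{2k}+O(k^{-3/2}).
\]
The same holds for LZ77 with fixed logarithmic codes, when the window and the alphabet are arbitrary. There, moreover, lookahead $1$ suffices for a deterministic ratio of $2$.
\end{corollary}

\begin{proof}
The upper bounds follow from Proposition~\ref{pro:red} and from Theorems~\ref{the:det} and~\ref{the:rand} with $k-1$ in place of $k$. The lower bounds follow from Proposition~\ref{pro:lz} and Theorem~\ref{the:lower}. The last claim is Theorem~\ref{the:det} with $k=1$.
\end{proof}

\section{Greedy Parsing Ratio}\label{sec:greedy}

It remains to compare the ratio $2$ with that of the greedy parser, which reads equally far ahead. For an unbounded window, with $n$ in place of $w$, the order of magnitude below is due to Kosolobov \cite{kos}. From \cite{fnv,kos} we borrow the use of long runs to make offsets large, and from \cite{kos} the counting of distinct phrases. What we add is the leading constant, and an upper bound that does not depend on the length of the text.

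\begin{theorem}\label{the:greedy}
Fix logarithmic codes and an alphabet of $\sigma\ge2$ symbols. For LZ77 with window $w\to\infty$, the supremum over all texts of the greedy cost divided by $\OPT$ is
\[
\Bigl(\frac{2\alpha}{\alpha+\beta}+o(1)\Bigr)\frac{\log w}{\log\log\log w}.
\]
\end{theorem}

\begin{proof}
Write $\lambda=\log\log\log w$.

\emph{Upper bound.} If $n<w$, the window can be reduced to $n$ without changing any cost. The function $\log w/\lambda$ is unbounded and eventually increasing, so we may assume $n\ge w$.

Fix an optimal parsing, and give a phrase of length $\ell$ the weight $\log(1+\ell)$. The total weight $W$ satisfies $\log w\le W=O(\OPT)$. For a greedy phrase $f$, let $W(f)$ be the weight of the optimal phrases that meet it. Then $W(f)\ge\log(1+|f|)$. By Proposition~\ref{pro:inter} an optimal phrase meets at most two greedy ones, so $\sum_fW(f)\le2W$. The greedy cost is therefore at most $(\alpha+o(1))z\log w+O(\OPT)$, and it suffices to prove
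\begin{equation}\label{eq:heavy}
\OPT\ge\Bigl(\frac{\alpha+\beta}2-o(1)\Bigr)z\lambda .
\end{equation}
This is clear if $W>z\lambda^2$, so assume $W\le z\lambda^2$.

Cut the text into segments of $w$ symbols, the last possibly shorter. Let $J$ be the number of segments in which a greedy phrase starts. A greedy phrase meets at most two of these $J$ segments. The greedy phrases that meet a full segment satisfy $\sum W(f)\ge\log w$. Thus $(J-1)\log w\le4W$, and $1\le J\le5z\lambda^2/\log w$.

Among the greedy phrases that start in one segment, no three have the same content and the same following symbol. Otherwise the third could be extended by copying from the first, without overlap.

Put $\tau=\lfloor(\log\log w)/\lambda^4\rfloor$ and $t=\lceil\lambda^3\rceil$. Call an optimal phrase \emph{heavy} if it is written as a copy whose offset and length both exceed $\tau$. Every other optimal phrase has a period at most $\tau$. Call a greedy phrase $f$ \emph{simple} if $W(f)\le t$ and $f$ meets no heavy phrase. A simple phrase consists of at most $t$ pieces, each of length at most $2^t$ and with a period at most $\tau$. So it has at most
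\[
(1+2^t\tau\sigma^\tau)^t=(\log w)^{o(1)}
\]
possible contents. There are thus at most $1+2\sigma J(\log w)^{o(1)}=o(z)$ simple phrases. At most $2W/t=o(z)$ greedy phrases have $W(f)>t$. All the others meet a heavy phrase, so there are at least $(1/2-o(1))z$ heavy phrases. Each costs at least $(\alpha+\beta-o(1))\log\tau$, and $\log\tau\sim\lambda$. This proves \eqref{eq:heavy}.

\emph{Lower bound.} Fix $K\ge2$. Put $m=\lceil3\log\log w\rceil$, $N=2^m$ and $R=\lfloor w/(2K)\rfloor$. Let $e_0e_1\cdots$ be a binary de Bruijn sequence of period $N$, so that any $m$ consecutive bits determine their position modulo $N$. Define the \emph{records} $u_{s,j}$ and the text by
\[
u_{s,j}=\prod_{i=j}^{j+sm-1}(1\,e_i\,1),\qquad
T=000\prod_{s=1}^K\Bigl(1\,0^R\prod_{j=0}^{N-1}u_{s,j}\,0^{2s}\Bigr).
\]
The $s$-th outer factor is \emph{block} $s$. For large $w$ we have $|T|\le w$. Records begin and end with $1$ and do not contain $00$. Hence an occurrence of $u_{1,j}$ preceded by $00$ is a prefix of a record, and one followed by $00$ is a suffix of a record. For each $j$, each block has exactly one occurrence of each kind.

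Let $s\ge2$. Say that a greedy phrase \emph{enters} $u_{s,j}$ if it starts at least two symbols before this record, and the word from its start up to the record also immediately precedes $u_{s-1,j}$.

Such a phrase ends exactly after the prefix $u_{s-1,j}$ of $u_{s,j}$. Indeed, block $s-1$ provides a copy of that length. Any source of it contains $00u_{1,j}$, so it is aligned with a record $u_{s',j}$ with $s'<s$. That record is followed by $0$ where $u_{s,j}$ continues with $1$.

The next greedy phrase starts with the last $3m$ symbols $v$ of $u_{s,j}$. The word $v00$ occurs once in each earlier block $s'$, where $v$ is followed by exactly $2s'$ zeros. So this phrase is $v\,0^{2s-2}$. Both phrases can be copied only from earlier blocks, at offset at least $R$. Two zeros remain. Hence the following greedy phrase enters the next record, if there is one, through $00$ or through $0010^R$.

This process does start. The word $100100$ first occurs across the junction of blocks $1$ and $2$. So the greedy phrase that contains the second zero of block $2$ starts after the last $1$ of block $1$. The word from its start up to $u_{2,0}$ is a suffix of $0010^R$ of length at least $R-1$, so the phrase enters $u_{2,0}$. The greedy cost is therefore at least $2(K-1)N(\alpha-o(1))\log w$.

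A cheaper parsing is as follows. For $j\ge1$, copy the first $3sm-3$ symbols of $u_{s,j}$ from $u_{s,j-1}$, at offset $3sm+2s-3$, and write the next $2s+3$ symbols as literals. This costs $(\alpha+\beta+o(1))\lambda$. Write the runs $0^R$ by repeated doubling and everything else as literals, for $O(\log^2w)=o(N)$ bits in all. Thus $\OPT\le KN(\alpha+\beta+o(1))\lambda$. None of the copies exhibited overlaps its source. Since $K$ is arbitrary, the lower bound follows.
\end{proof}

\medskip

As far as we know, Corollary~\ref{cor:main} gives the first constant ratio for LZ77 parsing with variable-length codes and a lookahead of a bounded number of greedy phrases. The exact constant for deterministic parsers remains open.

\begin{thebibliography}{99}\small

\bibitem{bgpw} J.~B\'ek\'esi, G.~Galambos, U.~Pferschy, and G.~J. Woeginger. Greedy algorithms for on-line data compression. \emph{J. Algorithms}, 25(2):274--289, 1997.

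\bibitem{ckny} M.~Chrobak, C.~Kenyon, J.~Noga, and N.~E. Young. Incremental medians via online bidding. \emph{Algorithmica}, 50(4):455--478, 2008.

\bibitem{ck} M.~Cohn and R.~Khazan. Parsing with prefix and suffix dictionaries. In \emph{Data Compression Conference}, 1996.

\bibitem{cglmr} M.~Crochemore, L.~Giambruno, A.~Langiu, F.~Mignosi, and A.~Restivo. Dictionary-symbolwise flexible parsing. \emph{J. Discrete Algorithms}, 14:74--90, 2012.

\bibitem{clm} M.~Crochemore, A.~Langiu, and F.~Mignosi. Note on the greedy parsing optimality for dictionary-based text compression. arXiv:1211.5350, 2012.

\bibitem{elias} P.~Elias. Universal codeword sets and representations of the integers. \emph{IEEE Trans. Inform. Theory}, 21(2):194--203, 1975.

\bibitem{fnv} P.~Ferragina, I.~Nitto, and R.~Venturini. On the bit-complexity of Lempel--Ziv compression. \emph{SIAM J. Comput.}, 42(4):1521--1541, 2013. Preliminary version in SODA 2009.

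\bibitem{fggk} J.~Fischer, T.~Gagie, P.~Gawrychowski, and T.~Kociumaka. Approximating LZ77 via small-space multiple-pattern matching. arXiv:1504.06647, 2015.

\bibitem{hm} D.~S. Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM}, 32(1):130--136, 1985.

\bibitem{kr89} J.~Katajainen and T.~Raita. An approximation algorithm for space-optimal encoding of a text. \emph{Comput. J.}, 32(3):228--237, 1989.

\bibitem{kr92} J.~Katajainen and T.~Raita. An analysis of the longest match and the greedy heuristics in text encoding. \emph{J. ACM}, 39(2):281--294, 1992.

\bibitem{kos} D.~Kosolobov. Relations between greedy and bit-optimal LZ77 encodings. In \emph{STACS}, LIPIcs 96, pages 46:1--46:14, 2018.

\bibitem{llwa} M.~Lin, Z.~Liu, A.~Wierman, and L.~L.~H. Andrew. Online algorithms for geographical load balancing. In \emph{International Green Computing Conference}, 2012.

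\bibitem{ms} Y.~Matias and S.~C. Sahinalp. On the optimality of parsing in dynamic dictionary based data compression. In \emph{SODA}, 1999.

\bibitem{mst} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17:533--540, 1965.

\bibitem{nop} G.~Navarro, C.~Ochoa, and N.~Prezza. On the approximation ratio of ordered parsings. arXiv:1803.09517, 2018.

\bibitem{sh} E.~J. Schuegraf and H.~S. Heaps. A comparison of algorithms for data base compression by use of fragments as language elements. \emph{Information Storage and Retrieval}, 10:309--319, 1974.

\bibitem{ss} J.~A. Storer and T.~G. Szymanski. Data compression via textual substitution. \emph{J. ACM}, 29(4):928--951, 1982.

\bibitem{wu1} Y.~Wu. Lempel--Ziv parsing with match-length-dependent windows: universality and limits. arXiv:2610.06530, 2026.

\bibitem{wu2} Y.~Wu. WZIP and WLZ4: LZ77 codecs with match-length-dependent sliding windows. arXiv:2610.14079, 2026.

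\bibitem{yao} A.~C. Yao. Probabilistic computations: toward a unified measure of complexity. In \emph{FOCS}, 1977.

\bibitem{lz77} J.~Ziv and A.~Lempel. A universal algorithm for sequential data compression. \emph{IEEE Trans. Inform. Theory}, 23(3):337--343, 1977.

\end{thebibliography}

\end{document}
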